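\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf A Short Proof of the Observability-Blocking Theorem for
Network Synchronization Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Al Maruf and Roy showed that, in a controllable synchronization network, state
feedback at $m+2$ nodes can hide any chosen mode from $m$ measurement nodes
without moving any eigenvalue. When the eigenvalues are distinct, at most six
eigenvectors change. A short, self-contained proof is given here. One
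normalization of the hidden eigenvector yields a real gain and identifies the
eigenvectors that survive. No closed-loop modal matrix is constructed, so
repeated and defective eigenvalues need no separate treatment. The same proof
gives the sparser, cutset-based design for every mode. For strongly connected
networks whose states are accessible on the actuated side of the cutset, a
stable regional design is also obtained in closed form. Two small examples
accompany the results.
\end{abstract}

\section{Introduction}

Measurements at a few nodes of a dynamical network are often enough to
reconstruct its whole state. Since state feedback can change observability, an
operator may use it to deny this ability to an intruder. The basic result in
this direction is due to Al Maruf and Roy \cite[Theorems 1--3]{source}. If the
network is controllable from $m+2$ actuation nodes, then any selected mode can
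be made unobservable at $m$ measurement nodes while all eigenvalues stay in
place. The design has since been carried over to integrator networks
\cite{tran}, power networks \cite{power}, and networks with partial state
measurements \cite{moreno}.

The argument in \cite{source} builds a complete matrix of closed-loop
eigenvectors and inverts it. Most of the effort goes into making this matrix
invertible and its columns self-conjugate. There are three ten-step procedures,
each with an independence test and a repair branch. The repairs are justified
by eigenstructure assignment theorems \cite{moore,surgical}, the second of
which relies on the pole assignment theorem \cite{wonham}. For repeated
eigenvalues, an outline based on the assignment of Jordan chains \cite{klein}
is given and the proof is omitted. The later studies \cite{tran,moreno} invoke
the result of \cite{source}, and we know of no other proof.

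Here the theorem is proved from elementary linear algebra. The contributions
are the following:

\begin{itemize}
\item One three-step design covers Theorems 1--3 of \cite{source}, including
their bounds on the number of modified eigenvectors. The idea is to choose the
hidden eigenvector so that two of its real modal coordinates equal $1$ and
$\mathrm{i}$ (for a real mode, so that one equals $1$). A real gain that reads
only these coordinates creates the eigenvector, and leaves untouched every
modal block that it does not read. No independence test or repair is needed.

\item The cutset design \cite[Theorem 4]{source} follows by changing one
dimension count. The restriction placed there on the choice of mode is removed.

\item For a strongly connected graph, the existence of a stable regional
controller \cite[Theorems 5 and 6]{source} follows from a rank-one formula. As
in \cite{source}, the actuated side of the cutset must be accessible. Neither
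controllability nor time-scale separation is used.
\end{itemize}

Several ingredients come from earlier work. Finding the hidden eigenvector by a
dimension count, and using a cutset, are ideas of \cite{source}, and the
eigenvector equation is Moore's \cite{moore}. Fixing some eigenvectors first
and placing the remaining eigenvalues afterwards is the two-stage method of
\cite{lu,surgical}. Its second stage is our Proposition~1, a known form of
Wonham's theorem \cite{wonham}. We prove it by a brief induction, so that no
work is left to a citation. Deflation of this kind is familiar from pole
assignment algorithms (e.g.\ \cite{petkov}), and a proof of Wonham's theorem
without canonical forms appears in \cite{eising}. The simplification offered
here consists in the normalization and in dispensing with the remaining
closed-loop eigenvectors. Example~1 shows that the second point matters: a
closed-loop eigenvector basis may fail to exist even for an undirected graph.

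Section II states the problem, and Section III proves the one auxiliary fact.
Section IV contains the designs and their proofs. Examples and conclusions
follow in Sections V and VI.

\section{Problem Formulation}

We use the model of \cite{source}. A strongly connected digraph on the nodes
$1,\dots,n$ has a weight $w_{jk}>0$ on each edge $(j,k)$. Its Laplacian $L$ is
given by $(Lx)_k=\sum_j w_{jk}(x_k-x_j)$, where the sum is over the edges
entering $k$. The dynamics are
\begin{equation}
\dot x=-Lx+Bu,\qquad y=Cx .
\end{equation}
The columns of $B$ are the indicator vectors $e_r$ of $q$ distinct actuation
nodes, and the rows of $C$ are those of $m$ measurement nodes. The two sets may
overlap. A feedback $u=-Fx$ with $F\in\R^{q\times n}$ gives
$\dot x=-(L+BF)x$.

We say that $F$ \emph{blocks the mode} $-\lambda$ if
\begin{equation}\label{block}
(L+BF)v=\lambda v,\quad Cv=0\quad\text{for some }v\neq0 .
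\end{equation}
The pair $(C,-(L+BF))$ is then unobservable, since the solution
$e^{-\lambda t}v$ has zero output. We say that $F$ \emph{keeps} a vector or a
subspace if $F$ vanishes on it. The open and closed loops agree on whatever is
kept. In particular, a kept eigenvector retains its eigenvalue.

The main goal is to block a prescribed open-loop mode while preserving the
characteristic polynomial and keeping most eigenvectors. The further goals are
to block observability with fewer actuators, and with access to only part of
the state.

\section{Preliminaries}

Write $\chi(A)$ for the characteristic polynomial of $A$, and $\chi(A|W)$ for
that of its restriction to an invariant subspace $W$. A real pair $(A,B)$ of
order $n$ is controllable if $\R^n$ is the only $A$-invariant subspace
containing $\im B$. This property is unaffected when $A$ is replaced by $-A$ or
by $A+BG$, and it passes to the quotient by an invariant subspace.

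Let $\phi_\mu(s)$ be $s-\mu$ if $\mu$ is real, and $(s-\mu)(s-\bar\mu)$
otherwise. For a vector $x$, put
$S(x)=\operatorname{span}_{\R}\{\Re x,\Im x\}$. If $x$ is an eigenvector of a
real matrix for $\mu$, and $x$ is real when $\mu$ is, then $S(x)$ is invariant
with characteristic polynomial $\phi_\mu$.

\head{Proposition 1:} \textit{Let $(A,B)$ be a real controllable pair of order
$n$, let $W\subseteq\R^n$ be $A$-invariant, and let $p$ be a real monic
polynomial of degree $n$ divisible by $\chi(A|W)$. Then $\chi(A+BG)=p$ for some
real $G$ that vanishes on $W$.}

\head{Proof:}
Use induction on the codimension of $W$, for all pairs at once. In codimension
zero, take $G=0$. Otherwise, a gain vanishing on $W$ is the same as a gain for
the quotient pair on $\R^n/W$, and $\chi(A+BG)$ is $\chi(A|W)$ times the
characteristic polynomial on the quotient. After dividing $p$ by $\chi(A|W)$,
we may therefore assume $W=0$.

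If $\im B=\R^n$, then $A+BG$ can be any real matrix and we are done. If not,
$\im B$ is not invariant, so there is $b=Bu$ with $b$ and $Ab$ independent. Let
$\mu$ be a root of $p$. The $n$ equations
\begin{equation}\label{step}
(A-\mu I)x+\beta b=0
\end{equation}
in $n+1$ unknowns have a nonzero solution $(x,\beta)$, real if $\mu$ is real.
Here $x\ne0$ because $b\ne0$. If $\mu$ is not real, then $\Re x$ and $\Im x$
are independent. Otherwise we could scale the solution to make $x$ real. The
imaginary part of \eqref{step} would then make $x$ a multiple of $b$, and
\eqref{step} would make $Ab$ a multiple of $b$.

In either case there is a real row vector $f$ with $fx=\beta$, and so
$(A+Buf)x=\mu x$. Since $\phi_\mu$ divides $p$, the induction hypothesis
applies to the pair $(A+Buf,B)$ and the nonzero subspace $S(x)$. Add $uf$ to
the gain that it provides. \done

\section{Main Results}

The general theorem is proved in Section IV.A. The graph plays no role there,
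and is first used for the sparser and regional designs of Sections IV.B and
IV.C.

\subsection{General Design}

Fix an eigenvalue $\lambda$ of $L$. Put $d=1$ if $\lambda$ is real, and $d=2$
otherwise. Fix also any decomposition
\begin{equation}\label{blocks}
\R^n=E_0\oplus E_1\oplus\dots\oplus E_t
\end{equation}
into $L$-invariant subspaces, called \emph{blocks}, such that $\lambda$ is an
eigenvalue of $L|E_0$. Let $\xi_1,\dots,\xi_n$ be the coordinate functionals,
written as row vectors, of a real basis made up of bases of the blocks. The
blocks serve only to record what is kept. If only the eigenvalues matter, one
may take $E_0=\R^n$ and use the node coordinates.

\head{Algorithm 1:}
\begin{enumerate}
\item Choose a solution $(v,z)$, real if $d=1$, of
\begin{equation}\label{kernel}
(L-\lambda I)v+Bz=0,\qquad Cv=0,
\end{equation}
together with $d$ coordinates, such that
\[
\begin{array}{ll}
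\xi_a v=1 & \text{if } d=1,\\
\xi_a v=1,\quad \xi_b v=\mathrm{i} & \text{if } d=2.
\end{array}
\]
\item Put $F_0=z\xi_a$ if $d=1$, and $F_0=(\Re z)\xi_a+(\Im z)\xi_b$ if $d=2$.
Let $U$ be the sum of those blocks among $E_1,\dots,E_t$ on which the chosen
coordinates vanish.
\item Take $G$ from Proposition 1 with $A=L+BF_0$, $W=S(v)+U$ and $p=\chi(L)$.
Set $F=F_0+G$.
\end{enumerate}

\head{Theorem 1:} \textit{Let $\lambda$ be any eigenvalue of $L$, with $d$ and
the blocks as above. Assume that: 1) $q\ge m+d$, and 2) $(-L,B)$ is
controllable. Then Algorithm 1 can be carried out, and its real gain $F$
satisfies:}
\begin{enumerate}
\item[(a)] \textit{$F$ blocks the mode $-\lambda$;}
\item[(b)] \textit{$\chi(L+BF)=\chi(L)$;}
\item[(c)] \textit{$F$ keeps all but at most $d$ of $E_1,\dots,E_t$.}
\end{enumerate}

\head{Proof:}
System \eqref{kernel} has $n+m$ equations in $n+q$ unknowns, and $v$ determines
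$z$ because $B$ is injective. Hence there are $d$ solutions whose vectors $v$
are independent. Their $n\times d$ coordinate matrix has $d$ independent rows,
so the corresponding coordinates of $v$ can be prescribed freely. This gives
Step~1. The gain $F_0$ is real, $F_0v=z$, and $F_0U=0$. The chosen coordinates
vanish on $U$ and map $S(v)$ isomorphically onto $\R^d$, so $S(v)\cap U=0$.
Each coordinate vanishes on all blocks but one, so $U$ omits at most $d$ of
$E_1,\dots,E_t$.

By \eqref{kernel}, $A=L+BF_0$ satisfies $Av=\lambda v$. It also agrees with $L$
on $U$. Thus $W=S(v)\oplus U$ is $A$-invariant, and
\[
\chi(A|W)=\phi_\lambda\,\chi(L|U).
\]
This divides $\chi(L)$, because $\phi_\lambda$ divides $\chi(L|E_0)$ and $U$
omits $E_0$. Proposition~1 therefore applies and gives (b). Since $G$ vanishes
on $W$, we still have $Fv=z$ and $FU=0$, which give (a) and (c). \done

Parts (a) and (b) contain Theorem 3 of \cite{source}. The assertions made there
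about eigenvectors are recovered as follows.

\head{Corollary 1:} \textit{In Theorem 1, assume also that the eigenvalues of
$L$ are distinct.}
\begin{enumerate}
\item \textit{Some real gain satisfying (a) and (b) keeps all but at most six
eigenvectors. The bound is three if $\lambda$ is real, and two if all
eigenvalues are real.}
\item \textit{Let $(v,z)$ be any solution of \eqref{kernel}, real if $d=1$. Let
$Y$ be any self-conjugate set of eigenvectors of $L$ for eigenvalues other than
$\lambda,\bar\lambda$. Suppose that the list formed by $Y$, $v$, and (if $d=2$)
$\bar v$ is independent. Then some real gain satisfying (b) keeps $Y$ and
satisfies \eqref{block} with this $v$.}
\end{enumerate}

\head{Proof:}
Take as blocks the real eigenlines and the real planes of the conjugate pairs.
Then $\dim E_0=d$, and every other block has dimension at most two (one, if the
spectrum is real). Part 1 follows from (c).

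For part 2, let $U$ be the sum of the blocks represented in $Y$. By
independence, $S(v)\cap U=0$ and there is a real $F_0$ with $F_0v=z$ and
$F_0U=0$. The second paragraph of the proof of Theorem~1 now applies unchanged.
\done

We add three remarks.
\begin{enumerate}
\item Part 2 covers the case of a single modified eigenvector in
\cite[Theorem 1]{source}, and the set called $V_0\cap V_1$ in
\cite[Theorem 2]{source}. The closed loop has distinct eigenvalues, so its
other eigenvectors supply the completion sought in Step 8 of the algorithms
there.

\item For repeated eigenvalues, \cite{source} does not determine how much of
the eigenstructure survives. Take the blocks of a real Jordan form in
\eqref{blocks}. Part (c) then says that all but at most $d+1$ of them are kept,
with their entire Jordan chains.

\item The proofs hold for arbitrary real $L$ and $C$ and any real $B$ of full
column rank.
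\end{enumerate}

\subsection{Sparser Design from a Cutset}

A \emph{separating partition} divides the nodes into sets $\V_1$, $\V_{cut}$
and $\V_2$ with three properties: $\V_1$ has no measurement node, $\V_2$ has no
actuation node, and no edge joins $\V_1$ and $\V_2$.

\head{Theorem 2:} \textit{Given a separating partition, assume that:
1) $q\ge|\V_{cut}|+d$, and 2) $(-L,B)$ is controllable. Then some real gain
satisfies (a)--(c) of Theorem 1. Here $\lambda$ may be any eigenvalue of $L$.}

\head{Proof:}
Look for solutions of \eqref{kernel} with $v$ zero outside $\V_1$. Then $Cv=0$,
and the rows of $(L-\lambda I)v+Bz$ indexed by $\V_2$ vanish automatically.
There remain $|\V_1|+|\V_{cut}|$ equations in $|\V_1|+q$ unknowns, so these
solutions form a space of dimension at least $q-|\V_{cut}|\ge d$. The proof of
Theorem~1 used $q\ge m+d$ only to obtain $d$ independent solutions. \done

\subsection{Regional Design}

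Suppose now that the controller may read only the states in $\V_1$. These
states are accessible in the regional setting of \cite{source}. As there, we
ask for stability in place of an unchanged spectrum.

By the Perron--Frobenius theorem \cite{horn}, the Laplacian of a strongly
connected graph has a left null vector $\pi$ with positive entries summing to
one. Put $\langle x,x'\rangle=\sum_k\pi_kx_kx'_k$. We use the standard identity
(cf.\ \cite{zhang})
\begin{equation}\label{energy}
\langle x,Lx\rangle=\tfrac12\sum_{(j,k)}\pi_kw_{jk}(x_k-x_j)^2 .
\end{equation}
It holds because the two sides differ by
$\frac12\pi^TL(x_1^2,\dots,x_n^2)^T=0$. The right side is positive unless $x$
is a multiple of the all-ones vector $\one$. The gain below is a rank-one
update in the manner of Wielandt's deflation, taken in this inner product.

\head{Theorem 3:} \textit{Let the graph be strongly connected, and fix a
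separating partition and any $\lambda>0$. In each case below, there is a real
gain that reads only the states in $\V_1$, blocks the mode $-\lambda$, and has
the stated property.}
\begin{enumerate}
\item \textit{If $q\ge|\V_{cut}|+1$: every closed-loop solution tends to $0$.}
\item \textit{If $q\ge|\V_{cut}|+2$: every closed-loop solution tends to
$(\pi^Tx(0))\one$, as in the open loop.}
\end{enumerate}

\head{Proof:}
In case 1, some actuation node $r$ lies in $\V_1$. Put $F_0=B^Te_re_r^T$ and
$H=\R^n$. In case 2, put $F_0=0$ and $H=\{x:\pi^Tx=0\}$. The matrix $A=L+BF_0$
equals $L+e_re_r^T$ or $L$, respectively. In both cases $AH\subseteq H$, and
\eqref{energy} gives $\langle x,Ax\rangle>0$ for all nonzero $x\in H$.

Apply the count in the proof of Theorem~2 to $A$, adding the equation
$\pi^Tv=0$ in case 2. It gives a real solution of $(A-\lambda I)v+Bz=0$ with
$v\in H$ nonzero and supported on $\V_1$. Define
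\begin{equation}
Fx=F_0x+\frac{\langle v,x\rangle}{\langle v,v\rangle}\,z .
\end{equation}
This gain reads only $\V_1$ and satisfies \eqref{block}. Moreover, $L+BF$
agrees with $A$ on vectors orthogonal to $v$. Hence it maps $H$ into itself. In
an orthonormal basis of $H$ that starts with a multiple of $v$, its matrix is
\[
\begin{bmatrix}\lambda&*\\0&A'\end{bmatrix},
\]
where $A'$ is a principal submatrix of the matrix of $A|H$. The symmetric part
of $A'$ is positive definite, so the eigenvalues of $A'$ have positive real
parts. All solutions starting in $H$ therefore decay, which settles case 1. In
case 2, $\langle v,\one\rangle=0$ gives $(L+BF)\one=0$, and
$x(0)-(\pi^Tx(0))\one$ lies in $H$. \done

\emph{Remark:} Theorem 3 proves the existence assertions of
\cite[Theorems 5 and 6]{source} with a different controller. It uses $\pi$,
which depends on the whole graph unless, for example, the graph is undirected.
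For blocking alone, any positive weights will do.

We make no claim about the high-gain procedure of \cite{source}. Its stability
argument takes the inverse of the accessible diagonal block $X$ of $L+BF$ to
tend to zero. This cannot happen if some accessible node is unactuated: its row
$\rho$ of $X$ does not depend on $F$, and $\|\rho X^{-1}\|=1$.

\section{Numerical Examples}

\head{Example 1:}
Take the complete graph on four nodes with unit weights, so that
$L=4I-\one\one^T$ has eigenvalues $0,4,4,4$. Actuate nodes $1,2,3$ and measure
node $4$. The model is controllable and $q=m+2$. Choose $\lambda=0$, and let
$E_0,\dots,E_3$ be spanned by $\one$, $v=(1,-1,0,0)^T$, $(1,1,-2,0)^T$ and
$(1,1,1,-3)^T$.

The vector $v$ solves \eqref{kernel} with $z=(-4,4,0)^T$, and the chosen
coordinate is $\xi_ax=(x_1-x_2)/2$. Then $W=\{x:\one^Tx=0\}$. Step 3 must move
the eigenvalue on $\R^4/W$ from $0$ to $4$, which $G=(0,0,4)^T\one^T$ does.
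The result is
\[
F=\begin{bmatrix}-2&2&0&0\\2&-2&0&0\\4&4&4&4\end{bmatrix}.
\]
This gain blocks the mode $0$, preserves the eigenvalues, and keeps $E_2$ and
$E_3$.

In this example, \emph{every} gain satisfying (a) and (b) makes the closed loop
defective. The last row of $L+BF$ is always $4e_4^T-\one^T$. So each
eigenvector for $4$ lies in $W$. The eigenvector for $0$ does too, since its
fourth entry vanishes. The eigenvectors therefore cannot span $\R^4$. It
follows that the repeated-eigenvalue case cannot be proved by replacing each
open-loop Jordan chain with one of the same length.

\head{Example 2:}
For general matrices, as allowed in Remark 3, the bounds three and six are
attained when $q=m+d$. Let $L$ have distinct eigenvalues and order $n=3d$, with
$\dim E_0=d$ and with planes $E_1,\dots,E_d$ carrying nonreal eigenvalues. Take
$B=I$ and $m=2d$. Let $\ker C$ be spanned by one nonzero vector from each of
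$E_1,\dots,E_d$.

If $F$ satisfies (a) and (b), then $\ker C$ is the closed-loop invariant
subspace with polynomial $\phi_\lambda$. It differs from $E_0$, so $E_0$ is not
kept. It meets each other block nontrivially, and invariant subspaces with
disjoint spectra cannot do so. Hence no block is kept. Since $F$ is real, none
of the $3d$ eigenvectors is kept.

\section{Conclusions}

For a controllable network with $m+2$ actuators, the observability-blocking
theorem follows from a dimension count, a normalization of at most two
coordinates, and a short induction. The argument is the same for every Jordan
structure, and it also yields the cutset design. It gives no bound on the size
of the gain, and choosing the coordinates to keep the gain small is a natural
next question.

\end{document}
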